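# Limits to the Significance of Many Compact Clusters in Multi-dimensional Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A limit is established on the number of clusters against which a significance test can guarantee power. Under the null hypothesis, $n$ observations in $\mathbb R^p$, $p\ge2$, come from $K$ translates of one unknown spherically symmetric density, as in the bootstrap of Maitra, Melnykov and Lahiri. The alternative has up to $K^*$ translates, whose centers stay a small fixed distance from every $K$-point configuration. Centers and first moments are bounded, the null centers are separated and the null weights are bounded below, but the clusters may overlap heavily. For fixed $p$ and $K$, a minimum distance test is shown to be uniformly consistent for $K^*$ up to a multiple of $K(\log n/\log\log n)^{p-1}$. Beyond a larger multiple, no test has worst-case power asymptotically above its level. In the plane the transition is sharp and occurs at $K^*\sim K\log n/(2\log\log n)$. In general the two multiples differ by the factor $(p-1)!$.

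**Keywords:** cubature, minimax testing, quantitation map, semiparametric mixture, spherical symmetry, Wronskian

## 1. INTRODUCTION

A clustering algorithm returns as many groups as it is asked for, so some measure is needed of the evidence that the groups are real. Common tools compare the fitted partition with a reference distribution. The Gap statistic (Tibshirani et al., 2001) uses a uniform reference, while Liu et al. (2008) use a Gaussian one.

Maitra, Melnykov and Lahiri (2012), henceforth MML, dispense with a parametric reference. Their basic null hypothesis has $K$ clusters sharing an unknown spherically symmetric density. They test it against $K^*>K$ clusters by resampling the directions of the residuals, and display the results for all pairs $(K,K^*)$ in a *quantitation map*. Their Theorem 5.2 shows that the residual distribution is recovered when the centers are estimated consistently and the misclassified fraction vanishes. It does not address power. Their application takes $K^*$ as large as 100, which raises the question of how far a row of the map can usefully extend.

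Much is known about related questions when the cluster density is given. Heinrich and Kahn (2018) and Wu and Yang (2020) find the optimal rates for estimating the centers. Gassiat and Naulet (2026) find those for estimating the number of Gaussian components. Anderson et al. (2014) and Ma et al. (2025) study how close Gaussian mixtures with many components can be. With a known Gaussian density, however, our question has no threshold: moments of order at most $2K$ separate $K$ clusters from any larger number (Lindsay, 1989). For an unknown symmetric density, Bordes et al. (2006) and Hunter et al. (2007) treat two or three components on the line. Banerjee and Ghosh (2024) test spherical symmetry itself, with alternatives separated by a distance between distributions. We know of no earlier result giving even the order of the largest detectable $K^*$ when the radial law is unknown.

In this paper, we determine that order in every fixed dimension $p\geq 2$, and the leading constant in the plane, under Conditions (C.1)–(C.3) below. The lower bound applies to all tests, so no choice of statistic or resampling scheme can avoid it. Section 2 sets up the hypotheses, a test and the hard alternatives. Section 3 states the results, and Section 4 gives a numerical consequence. We conclude in Section 5. The main proofs are in two appendices.

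## 2. METHODOLOGY

### 2.1 Background and Preliminaries

Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^p$, $p\ge2$, with law $\nu*g$. Here $\nu$ is a discrete distribution of centers and $g$ is the cluster density. This is model (1) of MML with randomly drawn labels. MML also mention a product form for $g$. That form would force normality and is not needed for their resampling scheme, so we do not impose it.

We measure the distance of a distribution of centers from $K$ clusters by its $K$-means cost,
$$V_K(\nu)=\min_{c_1,\dots,c_K}\int\min_k\|x-c_k\|^2\,d\nu(x).$$
We write $\hat P$ for the characteristic function of $P$, and put
$$N_p(s)=\binom{s+p-1}{p-1}+\binom{s+p-2}{p-1}\sim\frac{2s^{p-1}}{(p-1)!},\qquad \ell_n=\frac{\log n}{4\log\log n}.$$
Note that $N_p(s)$ is the dimension of the space of sums of homogeneous polynomials of degrees $s-1$ and $s$.

### 2.2 A Hypothesis-testing Framework

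Fix $K\ge1$ and positive constants $A,R,\Delta,w,\delta$. We use the following conditions.

**(C.1)** The cluster density is spherically symmetric about the origin, with first absolute moment at most $A$.

**(C.2)** The measure $\nu$ puts masses $\pi_k\ge w$ at $K$ points $\mu_k$, with $\|\mu_k\|\le R$ and $\|\mu_k-\mu_l\|\ge\Delta$ for $k\ne l$.

**(C.3)** The measure $\nu^*$ has at most $K^*$ atoms, all of norm at most $R+1$, and $V_K(\nu^*)\ge\delta^2$.

The null class $\mathcal F_K$, assumed nonempty, consists of the laws $\nu*g$ satisfying (C.1) and (C.2). The alternative class $\mathcal A(K^*)$ consists of the laws $\nu^**g^*$ satisfying (C.1) and (C.3). The densities $g$ and $g^*$ may differ. Since $\Delta$ may be much smaller than $A$, the null clusters may overlap heavily. The alternative carries no condition on its weights or on the spacing of its atoms.

#### 2.2.1 Test statistic

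Let $\phi$ be the standard normal density on $\mathbb R^p$ and let $P_n$ be the empirical distribution. Define
$$d(P,Q)^2=\int|\hat P(t)-\hat Q(t)|^2\phi(t)\,dt,\qquad T_n=\inf_{P\in\mathcal F_K}d(P_n,P).$$
This is a minimum kernel distance statistic of a familiar kind (Key et al., 2025). For a sample from any law $Q$,
$$\mathrm E\,d(P_n,Q)^2\le 1/n. \tag{1}$$
By Markov's inequality, $\min\{1,1/(nT_n^2)\}$ is therefore a valid $p$-value on $\mathcal F_K$ for every $n$. It depends on neither $K^*$ nor $\delta$.

### 2.3 Obtaining a hard alternative

Let $U$ be uniform on the sphere of radius $\delta$ about the origin. For each $s\ge1$ there is a probability measure $\lambda_s$ on $2s^{p-1}$ points of this sphere that agrees with $U$ on all polynomials of degree less than $2s$. This is the classical product rule (Stroud, 1971). In the plane it is the regular $2s$-gon. Each further dimension is added by using the $s$-point Gauss rule for the new coordinate.

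Given $\nu$ as in (C.2) and a spherical density $g_0$, consider
$$P=\nu*(U*g_0),\qquad Q_s=(\nu*\lambda_s)*g_0. \tag{2}$$
The first law has $K$ spherical clusters. The second replaces each of them by $2s^{p-1}$ smaller ones.

## 3. CONSISTENCY RESULTS

### 3.1 On the inconsistency of all tests for large $K^*$

Put $\delta_0=\min\{1,A/2,\Delta\sqrt w/8\}$. Tests may be randomized.

**Theorem 3.1.** *Let $0<\delta\le\delta_0$ and let $\nu$ satisfy (C.2). For each choice of $g_0$ below and every $s\ge1$, the laws (2) satisfy $P\in\mathcal F_K$ and $Q_s\in\mathcal A(2Ks^{p-1})$.*

*(i) There are a density $g_0$ and a constant $C$, not depending on $s$ or $n$, such that every test $\psi$ satisfies*
$$\mathrm E_{Q_s}\psi\le \mathrm E_P\psi+\sqrt n\,C^s/(2s)!.$$

*(ii) If $g_0$ is the $N(0,\sigma^2I)$ density with $\sigma\le A/(2\sqrt p)$, and $r=\delta/\sigma$, then every test $\psi$ satisfies*
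$$\mathrm E_{Q_s}\psi\le \mathrm E_P\psi+\left\{\frac{n\,e^{3r^2/2}\,r^{4s}}{2\,(2s)!}\right\}^{1/2}.$$
*If also $r\le1$, the null cluster density $U*g_0$ is log-concave.*

*Proof.* See Appendix A.

The proof uses moment matching, as in Wu and Yang (2020). The null law $P$ does not change with $n$ or $s$. The bound therefore applies to procedures whose validity is claimed only pointwise and asymptotically, as is usual for the bootstrap.

### 3.2 Consistency of the minimum distance test

The principal result says that an alternative with fewer than $KN_p(s)$ atoms cannot be substantially harder to detect than the one in Theorem 3.1(i).

**Theorem 3.2.** *For every $\delta>0$ and $\epsilon>0$ there is an $s_0$, depending only on $p,K,A,R,\Delta,w,\delta,\epsilon$, with the following property. If $s\ge s_0$ and $K^*<KN_p(s)$, then*
$$d(P,Q)\ge s^{-(2+\epsilon)s}\qquad\text{for all }P\in\mathcal F_K,\ Q\in\mathcal A(K^*).$$

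*Proof.* See Appendix B.

Delsarte et al. (1977) showed that a spherical design of strength $2s$ has at least $N_p(s)$ points, by squaring a polynomial that vanishes on the design. Theorem 3.2 may be read as a stable version of their bound for $K$ clusters at once.

Two obstacles prevent a direct use of their argument. The ratio $\hat g/\hat g^*$ need not be a characteristic function, so positivity is lost. Also, the atoms of $\nu^*$ need not lie near the null centers, so there is no evident way to divide them into $K$ groups. We first show that the atoms essentially lie in the union of $K$ translates of the near-zero set of one radial polynomial of degree $o(s)$. That polynomial then supplies both the groups and the positivity.

### 3.3 The threshold

**Theorem 3.3.** *Assume (C.1)–(C.3), with $0<\delta\le\delta_0$ and all constants fixed. Let $\epsilon,\alpha\in(0,1)$, and let $K^*=K^*_n$.*

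*(a) Suppose that*
$$K^*\le(1-\epsilon)\,\frac{2K\ell_n^{\,p-1}}{(p-1)!}.$$
*Then the test rejecting when $nT_n^2\ge1/\alpha$ has level $\alpha$, and its power tends to one uniformly on $\mathcal A(K^*)$.*

*(b) Suppose that $K^*\ge(1+\epsilon)\,2K\ell_n^{\,p-1}$. Then there is a fixed $P\in\mathcal F_K$ such that every sequence of tests satisfies*
$$\inf_{Q\in\mathcal A(K^*)}\mathrm E_Q\psi_n\le \mathrm E_P\psi_n+o(1).$$

*(c) If $K^*\ge(1+\epsilon)\,2^pK\ell_n^{\,p-1}$, the conclusion of (b) holds with the infimum restricted to Gaussian mixtures.*

*In particular, for $p=2$ there is a sharp transition at $K^*\sim K\log n/(2\log\log n)$.*

*Proof.* If $s=\lfloor\theta\ell_n\rfloor$ with $\theta>0$ fixed, then $s^s=n^{\theta/4+o(1)}$.

For (a), take $\theta<1$ with $\theta^{p-1}>1-\epsilon$. Then $K^*<KN_p(s)$ for large $n$. Theorem 3.2, applied with a sufficiently small constant in place of its $\epsilon$, gives $d(P,Q)\ge n^{-1/2+c}$ uniformly, for some $c>0$. Thus $T_n\ge n^{-1/2+c}-d(P_n,Q)$. By (1), we have $nT_n^2\ge n^{2c}/4$ with $Q$-probability at least $1-4n^{-2c}$.

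For (b), take $\theta>1$ with $\theta^{p-1}<1+\epsilon$. The remainder in Theorem 3.1(i) is $n^{(1-\theta)/2+o(1)}$, which tends to zero. For (c), use Theorem 3.1(ii) with $s=\lfloor2\theta\ell_n\rfloor$. ∎

## 4. APPLICATION TO QUANTITATION MAPS

The color quantization study of MML has $p=3$, up to $n=262{,}144$ observations and up to 100 clusters. We borrow these numbers and take $K=1$, $s=7$ and $\delta=\sigma$ in Theorem 3.1(ii).

The alternative is then a mixture of 98 Gaussian clusters whose centers account for a quarter of the total variance. The null law is a single log-concave spherical cluster. The remainder in the theorem is
$$\left\{262144\,e^{3/2}/(2\cdot14!)\right\}^{1/2}<0.0026.$$
Hence any test of level $0.05$ at this null law has power below $0.053$ against these 98 clusters. This is a worst-case statement, and many alternatives with 98 clusters are easy to detect. It shows that a nonsignificant entry so far along a row cannot be read as excluding that number of clusters.

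## 5. CONCLUSION

Under (C.1)–(C.3), leaving the radial law unspecified limits the $K$th row of a quantitation map to the order of $K(\log n/\log\log n)^{p-1}$ columns in which power can be guaranteed. One test attains this order without knowing $K^*$, and in the plane it attains the leading constant as well.

Several questions remain. For $p\ge3$ our constants differ by $(p-1)!$, which is the asymptotic ratio between the size of the product rule and the bound of Delsarte et al. Any smaller positive cubature rule improves Theorem 3.1 at once. The sharp planar constant is for the class (C.1), which allows polynomial tails. For Gaussian alternatives we determine it only within a factor of two. We have not treated merging null centers, ellipsoidal clusters or the efficient computation of $T_n$.

## APPENDIX A: PROOF OF THEOREM 3.1

Both densities $g_0$ used below have first absolute moment at most $A/2$. Hence $g_0$ and $U*g_0$ satisfy (C.1). The measure $\nu*\lambda_s$ has at most $2Ks^{p-1}$ atoms, all of norm at most $R+1$.

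To check that $V_K(\nu*\lambda_s)\ge\delta^2$, take any $c_1,\dots,c_K$ and note that $\delta\le\Delta/8$. If the closed ball of radius $\Delta/4$ about some $\mu_k$ contains none of these points, the cost is at least $w(\Delta/8)^2\ge\delta^2$. Otherwise each of the $K$ disjoint balls contains exactly one of them, and it is the nearest one to every atom of $\mu_k+\lambda_s$. Since $\lambda_s$ has mean zero and lies on the sphere of radius $\delta$, the cost is again at least $\delta^2$.

Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$ and the data processing inequality give
$$\mathrm E_{Q_s}\psi-\mathrm E_P\psi\le\left\{\tfrac n2\,\chi^2(\lambda_s*g_0,\;U*g_0)\right\}^{1/2}. \tag{A.1}$$

**Part (i).** Fix $b>p+1$ and let $h$ be the density proportional to $(1+\|x\|)^{-b}$. Let $\kappa$ be the density proportional to the squared modulus of the Fourier transform of a nonzero, smooth, compactly supported radial function. Put $g_0=h*\kappa$, after dilating $h$ and $\kappa$ so that the first absolute moment of $g_0$ is at most $A/2$. Below, $c$ and $C$ are positive constants not depending on $j$ or $s$. We have
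$$c\,(1+\|y\|)^{-b}\le h(x-y)/h(x)\le C(1+\|y\|)^b. \tag{A.2}$$

The function $\hat\kappa$ is smooth and compactly supported. For a unit vector $e$ and $j\ge1$, the derivatives of $(e\cdot t)^j\hat\kappa(t)$ up to any fixed order are therefore bounded by $C^j$. Fourier inversion gives $|\partial_e^j\kappa(y)|\le C^j(1+\|y\|)^{-b-p-1}$. With (A.2), this yields
$$|\partial_e^jg_0|\le C^jh,\qquad U*g_0\ge c\,h.$$

Expand $g_0(x-y)$ in $y$ to degree $2s-1$. The Taylor polynomial has the same integral under $\lambda_s$ and $U$. The remainder is at most $C^sh(x)/(2s)!$ for $\|y\|\le1$. Hence the divergence in (A.1) is at most $C^s/\{(2s)!\}^2$, which proves (i).

**Part (ii).** Rescale so that $g_0=\phi$ and the sphere has radius $r$. Jensen's inequality gives $U*\phi\ge e^{-r^2/2}\phi$. With $\tau=\lambda_s-U$, the divergence is therefore at most
$$e^{r^2/2}\int\frac{(\tau*\phi)^2}{\phi}=e^{r^2/2}\sum_{j\ge0}\frac1{j!}\iint(y\cdot y')^j\,d\tau(y)\,d\tau(y').$$
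The terms with $j<2s$ vanish. On the sphere, $\int(y\cdot y')^j\,dU(y')$ is a nonnegative constant, so each remaining double integral is at most $r^{2j}$. The sum is thus at most $e^{r^2}r^{4s}/(2s)!$, which gives the bound.

Finally, the Hessian of $-\log(U*\phi)$ is $I$ minus the covariance matrix of a distribution on the sphere of radius $r$. It is nonnegative definite when $r\le1$. ∎

## APPENDIX B: PROOF OF THEOREM 3.2

### B.1 Polynomial inequalities

Let $\|\Psi\|_1$ be the sum of the moduli of the coefficients of a polynomial $\Psi$. This norm is submultiplicative. For fixed $r>0$ and $\deg\Psi\le N$, with $N\ge1$,
$$\|\Psi\|_1\le C^N\Big(\int_{\|x\|\le r}|\Psi|^2dx\Big)^{1/2}. \tag{B.1}$$
To see this, expand $\Psi$ in products of orthonormal Legendre polynomials on a cube inscribed in the ball. There are at most $(N+1)^p$ terms, and each basis polynomial has norm at most $C^N$.

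Next, let $q$ be univariate of degree at most $m$. If $\zeta$ is at distance at least $\tau\in(0,1]$ from every zero of $q$, then
$$|q(\zeta)|\ge\|q\|_1\{\tau/(2+|\zeta|)\}^m. \tag{B.2}$$
This follows on factoring $q$, because $1+|\zeta_0|\le(2+|\zeta|)|\zeta-\zeta_0|/\tau$ for each zero $\zeta_0$.

The next lemma uses a Wronskian, a classical device for such sums (Voorhoeve and van der Poorten, 1975).

**Lemma B.1.** *Let $a_k,b_k\in\mathbb C$, $1\le k\le K$, satisfy $|a_k|,|b_k|\le M$ and $|a_k-a_l|\ge1/M$ for $k\ne l$. Let $\Phi_k$ be polynomials of degree at most $m$, where $m\ge2$, and put $u_k(\zeta)=e^{a_k\zeta+b_k/\zeta}\Phi_k(\zeta)$. If $|\sum_ku_k|\le1$ on $1/2\le|\zeta|\le2$, then $\|\Phi_k\|_1\le m^{Cm}$ for every $k$, where $C=C(K,M)$.*

*Proof.* Discard any $\Phi_k$ that is identically zero. Write
$$\det\big(u_k^{(j)}\big)_{0\le j<K,\;1\le k\le K}=\Pi(\zeta)\prod_ke^{a_k\zeta+b_k/\zeta}.$$
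Here $\Pi$ is a Laurent polynomial whose exponents are at most $Km$. Replace column $k$ by the sum of all the columns. On $|\zeta|=1$, Cauchy's estimates bound the new column by a constant, while column $l$ is bounded by $m^C\|\Phi_l\|_1$. The maximum principle for $\zeta^{-Km}\Pi$ outside the unit disc now gives
$$|\Pi(\zeta)|\le m^C|\zeta|^{Km}\prod_{l\ne k}\|\Phi_l\|_1,\qquad|\zeta|\ge1. \tag{B.3}$$

Let $T\ge1$ be a constant. The $\Phi_l$ have at most $Km$ zeros in all. Hence one of the points $\zeta=3Tm,\,6Tm,\dots,3(Km+1)Tm$ is at distance at least $Tm$ from every zero. At that point $|\Phi_l^{(j)}/\Phi_l|\le T^{-j}$, and the derivatives of $b_l/\zeta$ of order less than $K$ are $O(1/T)$. Therefore
$$u_l^{(j)}/u_l=a_l^j+O(1/T),\qquad 0\le j<K.$$

The Vandermonde determinant of the $a_l$ is bounded away from zero. For $T=T(K,M)$ large enough, we obtain $|\Pi(\zeta)|\ge c\prod_l|\Phi_l(\zeta)|$. Since $|\zeta|\le Cm^2$, (B.2) with $\tau=1$ gives $|\Pi(\zeta)|\ge m^{-Cm}\prod_l\|\Phi_l\|_1$. Comparison with (B.3) completes the proof. ∎

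### B.2 The main argument

We may take $\epsilon<1$. Suppose that the theorem fails. Then along a sequence $s\to\infty$ there are $P=\nu*g\in\mathcal F_K$ and $Q=\nu^**g^*\in\mathcal A(K^*)$ with
$$K^*<KN_p(s),\qquad \eta:=d(P,Q)<s^{-(2+\epsilon)s}.$$
Positive constants $c,C$ may change from line to line but do not depend on $s$. We rotate coordinates so that the first coordinates of the $\mu_k$ differ by at least $c$. A uniformly random first axis achieves this with positive probability, by a union bound.

We use the following conventions.

- We write $x\approx y$ if $|x-y|=O(s^{-cs})$ for some $c>0$. The relation $x\approx0$ survives multiplication by $s^{o(s)}$ and, for $x\geq0$, raising to a fixed positive power.
- A polynomial is *moderate* if its degree is $O(s)$ and its norm is at most $C^s$. It is then bounded by $C^s$ on any fixed ball.
- For a polynomial $\Psi$ on $\mathbb R^p$, $S_k\Psi$ is the univariate polynomial whose value at $r^2$ is the mean of $\Psi$ over the sphere with center $\mu_k$ and radius $r$.
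- For a univariate polynomial $q$, we put $q^{[k]}(x)=q(\|x-\mu_k\|^2)$. Thus $S_k(q^{[k]}\Psi)=q\,S_k\Psi$.
- We put $\nu^*(\Psi)=\int\Psi\,d\nu^*$ and $D=\lfloor(2+\epsilon/2)s\rfloor$.

Products of boundedly many moderate polynomials are moderate. So are their translates by the $\mu_k$ and their images under the two operations above.

**Step 1: Removing the cluster densities.** Let $\varphi=\hat\nu$ and $\varphi^*=\widehat{\nu^*}$, both entire. Choose a small fixed ball $B=\{t\in\mathbb C^p:\|t\|\le r_0\}$ on which $|\varphi|\ge1/2$, and such that $\widehat{g^*}\ge1/2$ on its real part. This is possible by (C.2) and the bound $\widehat{g^*}(t)\ge1-A\|t\|$.

For a real orthogonal matrix $\Gamma$, set
$$W_\Gamma(t)=\varphi^*(t)\varphi(\Gamma t)-\varphi^*(\Gamma t)\varphi(t).$$
For real $t$, spherical symmetry gives
$$\widehat{g^*}(t)W_\Gamma(t)=(\hat Q-\hat P)(t)\,\varphi(\Gamma t)-(\hat Q-\hat P)(\Gamma t)\,\varphi(t).$$
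Hence $W_\Gamma$ has $L^2$ norm at most $C\eta$ on $B\cap\mathbb R^p$.

The function $W_\Gamma$ is the Fourier transform of a signed measure of total variation at most 2, supported in the ball of radius $2R+1$. Its Taylor remainder after degree $3s$ is therefore at most $C^ss^{-3s}$ on $B$. Applying (B.1) to the Taylor polynomial gives $\sup_B|W_\Gamma|\le C^s(\eta+s^{-3s})$, uniformly in $\Gamma$.

Average with respect to Haar measure, and define
$$H(t)=\int\frac{\varphi^*(\Gamma t)}{\varphi(\Gamma t)}\,d\Gamma,\qquad \mathcal E(t)=\varphi^*(t)-\varphi(t)H(t)=\int\frac{W_\Gamma(t)}{\varphi(\Gamma t)}\,d\Gamma.$$
Then
$$\xi:=\sup_B|\mathcal E|\le C^ss^{-(2+\epsilon)s},\qquad\text{so that}\qquad D!\,\xi\approx0. \tag{B.4}$$
The function $H$ is analytic and orthogonally invariant. Hence it is a power series in $t\cdot t=\sum_jt_j^2$.

By invariance, $\{\Psi(-i\partial)H\}(0)$ depends only on the spherical means of $\Psi$ about the origin. There is thus a linear functional $\Lambda$ on univariate polynomials such that
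$$\{\Psi(\mu_k-i\partial)H\}(0)=\Lambda(S_k\Psi)\qquad\text{for every }k\text{ and }\Psi.$$
Apply $\Psi(-i\partial)$ at the origin to $\varphi^*=\sum_k\pi_ke^{it\cdot\mu_k}H+\mathcal E$. Cauchy's estimates and (B.4) give
$$\nu^*(\Psi)\approx\sum_k\pi_k\Lambda(S_k\Psi)\qquad\text{for moderate }\Psi\text{ with }\deg\Psi\le D. \tag{B.5}$$
No positivity of $\Lambda$ is asserted.

**Step 2: A polynomial of low degree that nearly annihilates $\Lambda$.** Let $m\ge2$ be the least integer with $\binom{m+p}{p}\ge KN_p(s)$. Then $m=O(s^{(p-1)/p})=o(s)$. By counting dimensions, some real polynomial $f$ of degree at most $m$, with $\|f\|_1=1$, vanishes at all atoms of $\nu^*$.

Thus $f(-i\partial)\varphi^*=0$. Put $F_k=f(\mu_k-i\partial)H$. On the ball $B/2$,
$$\Big|\sum_k\pi_ke^{it\cdot\mu_k}F_k(t)\Big|=|f(-i\partial)\mathcal E(t)|\le(Cm)^m\xi. \tag{B.6}$$

We now separate the terms of this sum. Use the coordinates $t_\pm=t_1\pm it_2$ and $t'=(t_3,\dots,t_p)$. Let $\Omega$ be a polydisc about the origin in these coordinates, of small fixed radius $r_1$, with $2\Omega\subset B/2$. Take a point $(t_+,t_-,t')$ all of whose coordinates have modulus $r_1$, and consider
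$$t(\zeta)=(t_+\zeta,\;t_-/\zeta,\;t'),\qquad1/2\le|\zeta|\le2.$$
On this curve, $t\cdot t=t_+t_-+t'\cdot t'$ is constant.

By the chain rule, $F_k$ is a sum of functions of $t\cdot t$ multiplied by polynomials of degree at most $m$. Hence $\zeta^mF_k(t(\zeta))$ is a polynomial in $\zeta$ of degree at most $2m$. Also, with $z_k=\mu_{k1}+i\mu_{k2}$,
$$e^{it(\zeta)\cdot\mu_k}=\gamma_k\,e^{a_k\zeta+b_k/\zeta},\qquad a_k=\tfrac i2t_+\bar z_k,\quad b_k=\tfrac i2t_-z_k,$$
where $|\gamma_k|\ge c$ and $|a_k-a_l|\ge c$ for $k\ne l$.

Lemma B.1, (B.6) and $\pi_k\ge w$ now give $|F_k(t(1))|\le m^{Cm}\xi$. By the maximum principle, the same bound holds throughout $\Omega$. Since $m^{Cm}=s^{o(s)}$, Cauchy's estimates and (B.4) yield
$$\Lambda\big(S_1(f\Psi)\big)=\{\Psi(\mu_1-i\partial)F_1\}(0)\approx0$$
for moderate $\Psi$ of degree at most $D$.

Define $q=S_1(f^2)$. It is moderate, has degree at most $m$ and is nonnegative on $[0,\infty)$. By (B.1), $\|q\|_1\ge C^{-m}$. Taking $\Psi=fZ^{[1]}$ above gives
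$$\Lambda(qZ)\approx0\qquad\text{for moderate univariate }Z\text{ with }2\deg Z\le D-m. \tag{B.7}$$

**Step 3: Dividing the atoms into groups.** Each spherical mean $S_k(\prod_lq^{[l]})$ is $q$ times a moderate polynomial of degree $O(m)$. So (B.5) and (B.7) give $\nu^*(\prod_lq^{[l]})\approx0$. All factors are nonnegative, and Jensen's inequality gives
$$\nu^*\big(\min_lq^{[l]}\big)\approx0. \tag{B.8}$$

Assign each atom of $\nu^*$ to an index $l$ that minimizes $q^{[l]}$ there. Some index $k$ receives fewer than $N_p(s)$ atoms. Fix this $k$ and put
$$G=\prod_{l\ne k}q^{[l]}\ge0,$$
with $G=1$ if $K=1$. For $l\ne k$, the mean $S_l(G\Psi)$ has the factor $q$. Hence (B.5) and (B.7) isolate cluster $k$:
$$\nu^*(G\Psi)\approx\pi_k\Lambda\big(S_k(G\Psi)\big)\qquad\text{for moderate }\Psi\text{ with }\deg(G\Psi)\le D-m. \tag{B.9}$$

Choose a nonzero real polynomial $u$ that vanishes on the atoms assigned to $k$ and is a sum of homogeneous polynomials in $x-\mu_k$ of degrees $s-1$ and $s$. Normalize it to have norm one in the variable $x-\mu_k$. Define
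$$q_1=S_kG,\qquad q_2=S_k(Gu^2).$$

The polynomials $Gq_2^{[k]}$ and $Gu^2q_1^{[k]}$ have the same spherical mean about $\mu_k$, namely $q_1q_2$. Their degrees are at most $2s+4Km$, which is at most $D-m$ for large $s$. Two applications of (B.9) give
$$\nu^*\big(Gq_2^{[k]}\big)\approx\nu^*\big(Gu^2q_1^{[k]}\big)\approx0. \tag{B.10}$$
The last relation holds because $u$ vanishes on the atoms assigned to $k$. At every other atom $G\le C^s\min_lq^{[l]}$, so (B.8) applies.

**Step 4: Lower bounds for $q_1$ and $q_2$.** We claim that, uniformly in $0<r\le2R+1$,
$$q_1(r^2)\ge s^{-o(s)}r^{(K-1)m},\qquad q_2(r^2)\ge s^{-o(s)}r^{4s}. \tag{B.11}$$

Write $x=\mu_k+r\theta$, with $\theta$ uniform on the unit sphere. For $l\ne k$,
$$\|x-\mu_l\|^2=r^2+\|\mu_k-\mu_l\|^2+2r\,\theta\cdot(\mu_k-\mu_l).$$
A coordinate of $\theta$ falls in an interval of length $a$ with probability at most $C\sqrt a$.

Call $\theta$ *bad* if, for some $l\ne k$, the number $\|x-\mu_l\|^2$ is within $rs^{-3p}$ of a zero of $q$. The bad set has probability at most $Cms^{-3p/2}$, which is below $1/\{2N_p(s)\}$ for large $s$. Off the bad set, (B.2) and $\|q\|_1\ge C^{-m}$ give
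$$G(x)\ge s^{-o(s)}r^{(K-1)m}.$$
This proves the first bound in (B.11).

On the sphere, $u$ belongs to a rotation-invariant space of dimension at most $N_p(s)$. The reproducing kernel of this space equals its dimension on the diagonal. Hence $\sup u^2\le N_p(s)\,\mathrm E u^2$, and the bad set carries at most half of $\mathrm Eu^2$.

The two homogeneous parts of $u$ have opposite parity and so are orthogonal. One of them has norm at least $1/2$, so (B.1) and homogeneity give $\mathrm Eu^2\ge C^{-s}r^{2s}$. Thus $q_2(r^2)\ge s^{-o(s)}r^{2s+(K-1)m}$. Since $r$ is bounded and $m=o(s)$, the second bound follows.

**Step 5: The contradiction.** By (B.10) and (B.11),
$$\nu^*\big(G\|x-\mu_k\|^{4s}\big)\approx0.$$
Let $j=\lfloor s/(2K)\rfloor$. The positive measure $G\,d\nu^*$ has mass at most $C^s$, and $j/s$ is bounded away from zero. Hölder's inequality therefore gives
$$\nu^*\big(G\|x-\mu_k\|^{2j}\big)\approx0.$$

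Put $q_3(v)=v^jq_1(v)$. Let $Z$ be a moderate univariate polynomial with $2\deg Z\le s$. The degree condition in (B.9) holds for $\Psi=\|x-\mu_k\|^{2j}Z^{[k]}$ when $s$ is large, so
$$\pi_k\Lambda(q_3Z)\approx\nu^*\big(G\|x-\mu_k\|^{2j}Z^{[k]}\big)\approx0. \tag{B.12}$$

Now let $\tilde G=\prod_{l=1}^Kq_3^{[l]}$. This polynomial is nonnegative and has degree at most $s+o(s)$. For each $l$ we have $S_l\tilde G=q_3Z_l$, where $Z_l$ is moderate and $2\deg Z_l\le(K-1)(2j+2Km)\le s$ for large $s$. Hence (B.5) and (B.12) give
$$\nu^*(\tilde G)\approx0. \tag{B.13}$$

On the other hand, (C.3) implies $\int\min_l\|x-\mu_l\|^2\,d\nu^*\ge\delta^2$. The atoms at distance at least $\delta/2$ from every $\mu_l$ therefore have total mass at least $3\delta^2/\{4(2R+1)^2\}$. At each such atom, (B.11) gives $\tilde G\ge s^{-o(s)}$. Thus $\nu^*(\tilde G)\ge s^{-o(s)}$, which contradicts (B.13). ∎
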